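# The Price of Tractable Convexity in Non-Separable Sparse Regularization: Sharp Conditional Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A non-separable, non-convex penalty can keep a least squares objective convex even when the observation matrix is ill-conditioned. We ask what this gains in the worst case when the penalty must be chosen, and the objective minimized, in polynomial time.

Let the signal have $N$ samples, let the noise be white Gaussian with unit variance, and let the eigenvalues of $H^{\mathsf T}H$ lie in $[\gamma,1]$. Up to logarithms, a separable penalty yields the oracle estimate at spike amplitude $1/\gamma$. Thresholding and refitting needs only $1/\sqrt\gamma$, and so does a convex objective if computation is unlimited. Assuming a planted sparse vector hypothesis, we prove that for $\gamma=N^{-a}$ with $0<a\le 1/2$, every tractable penalty fails on some matrices at amplitude $\gamma^{-1+\varepsilon}$. Its error there has essentially the worst-case exponent of the $\ell_1$ norm.

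Assuming only that one-way functions exist, we prove a second separation, for binary spike trains observed through a down-sampled filter. Decision feedback is exact at amplitude of order $\sqrt{\log N}$. For a tractable convex objective, amplitude of order $N^{1/2}$ suffices and, for suitable filters, $N^{1/2-\varepsilon}$ does not. Both lower bounds allow the best of polynomially many penalties to be selected in hindsight.

## 1 Introduction

Convex objective functions are valued in sparse estimation because their global minimizers can be computed. Non-convex penalties are valued because they do not shrink large signal values. The two advantages can be combined by letting the curvature of the data fidelity term absorb the concavity of the penalty [2, 3].

Selesnick and Bayram [1] identified the obstacle to this program. A separable penalty can draw only on the smallest eigenvalue of $H^{\mathsf T}H$, so it is nearly convex when $H$ is ill-conditioned. They introduced a non-separable bivariate penalty that uses more of the spectrum, and they called for penalties in more variables. Several such families now exist [4, 5].

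The hope behind this work is that one well-designed convex problem can do whatever a good non-convex algorithm does. In this paper, we show that this is false in the worst case, under two hardness assumptions. Convex objectives with the desired accuracy exist, but they are not tractable. Moreover, the estimation problems on which tractable objectives fail are easy: thresholding or rounding solves them.

### 1.1 Basic problem statement

We observe
$$y=Hx+w,\qquad x\in\mathbb R^N,\tag{1}$$
where $w$ is standard Gaussian. Amplitudes are thus measured in noise standard deviations. We estimate $x$ by minimizing
$$F(x)=\tfrac12\|y-Hx\|^2+\psi(x).\tag{2}$$
The penalty $\psi\colon\mathbb R^N\to\mathbb R\cup\{+\infty\}$ may depend on $H$, but not on $y$. It is *convexity-preserving* if $F$ is convex.

Let $\mathcal H(N,\gamma)$ be the set of $2N\times N$ matrices, zero rows allowed, with
$$\gamma I\preccurlyeq H^{\mathsf T}H\preccurlyeq I.$$
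Let $\mathcal X(\beta)$ be the set of signals whose non-zero entries have magnitude at least $\beta$. The *oracle estimate* $x^{\rm or}$ is the least squares fit on the true support. It is unbiased, and
$$\mathbb E\|H(x^{\rm or}-x)\|^2=\|x\|_0 .$$

We ask how large $\beta$ must be for a method to return $x^{\rm or}$, or something of comparable accuracy, for all $H\in\mathcal H(N,\gamma)$ and $x\in\mathcal X(\beta)$. Table 1 gives the answer. Its first three rows follow from standard arguments. The last row is our first main result.

**Table 1.** Amplitude for oracle accuracy, omitting logarithms. The last row requires Assumption 1 and $\gamma=N^{-a}$ with $0<a\le1/2$.

| Method | Amplitude | Reference |
|---|---|---|
| Threshold and refit, not of the form (2) | $\gamma^{-1/2}$ suffices | Proposition 1 |
| Convex objective, unlimited computation | $\gamma^{-1/2}$ suffices | Proposition 2 |
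| Convex objective, separable penalty | $\gamma^{-1}$ suffices | Proposition 1 |
| Convex objective, any tractable penalty | $\gamma^{-1+\varepsilon}$ does not suffice | Theorem 1 |

So the minimum-eigenvalue limitation of separable penalties extends, in the worst case, to all tractable ones. Our second main result, Theorem 2, concerns binary deconvolution. It needs only one-way functions, and it permits unlimited computation in the design of the penalty.

### 1.2 Related work

The generalized minimax-concave penalty [4] and its extensions [5] are the best-known successors of [1]. Zhang and Yamada [6] list their statistical gain over the $\ell_1$ norm as an open problem. Convex envelopes [7] and penalties that reproduce Bayes estimators [8] show how expressive (2) is when computation is ignored.

Known lower bounds are mainly of two kinds. The first restricts the form of the penalty, to convex functions [12, 13] or to separable ones [15]. Such bounds do not cover non-separable convexity-preserving penalties. The second kind shows that certain sparse regression problems are hard for polynomial-time estimators in general [14, 16, 17]. Such bounds do not separate convex objectives from other efficient algorithms. We place no restriction on the form of the penalty, and our estimation problems are easy.

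Several ideas in the proofs have precedents.

- Bandeira, Kunisky and Wein [18] used undetectable planting to give evidence that certifying an optimum can be harder than finding it.
- The use of one column of a negatively spiked Gaussian matrix as a regression response is from [16, 17].
- Pairing an easily read feature with a computationally hidden one appears in work on robust classification [20].
- In mechanism design, an analogous monotonicity requirement is known to have a computational cost [21].

The step added here is to show that an accurate solver for (2) is itself a certification algorithm, and to obtain sharp amplitude exponents from this.

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|x\|_0$ for the number of non-zero entries of $x$. The matrix $H_S$ consists of the columns of $H$ indexed by $S$, and $P_S$ is the projection onto their span. We set $x_n=0$ for $n\le0$. Throughout, $N\ge2$ and
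$$\tau=2\sqrt{\log N}.$$

## 2 Separable Penalties

We first record three benchmarks. Parts (a) and (b) are instances of results in [11] and [9]. Proofs omitted from the text are in the Appendix.

**Proposition 1.** *Let $H\in\mathcal H(N,\gamma)$ and $x\in\mathcal X(\beta)$. Each of the following holds with probability at least $1-2/N$.*

*(a) For $\psi=2\tau\|\cdot\|_1$, the minimizer of (2) satisfies $\|H(\hat x-x)\|^2\le36\tau^2\|x\|_0/\gamma$.*

*(b) For $\psi(x)=\sum_n\int_0^{|x_n|}(\tau-\gamma u/2)_+\,du$, the objective is strictly convex. If $\beta\ge3\tau/\gamma$, its minimizer is $x^{\rm or}$.*

*(c) If $\beta>2\tau/\sqrt\gamma$, the entries of $(H^{\mathsf T}H)^{-1}H^{\mathsf T}y$ of magnitude greater than $\tau/\sqrt\gamma$ form the support of $x$. Refitting on them gives $x^{\rm or}$.*

A non-separable penalty is meant to close the gap between (b) and (c).

## 3 Non-Separable Penalties

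Without a limit on computation, that gap can be closed. The reason is the following familiar property of convex envelopes.

**Lemma 1.** *Suppose $F$ in (2) is lower semicontinuous and somewhere finite, and $F(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. Then its convex envelope $\tilde F$ has the form (2), with a penalty independent of $y$. Every minimizer of $F$ minimizes $\tilde F$. A unique minimizer of $F$ is the unique minimizer of $\tilde F$.*

**Proposition 2.** *For every $H\in\mathcal H(N,\gamma)$ there is a convexity-preserving penalty with the following property. If $x\in\mathcal X(\beta)$ and $\beta\ge7\tau/\sqrt\gamma$, then $x^{\rm or}$ is the unique minimizer of (2) with probability at least $1-4/N$.*

This penalty comes from the envelope of an $\ell_0$ objective, and no efficient way to evaluate it is known. We therefore state what convexity is supposed to provide.

**Definition 1.** A *tractable method* assigns penalties $\psi_1,\dots,\psi_L$ to each matrix $H$ under consideration. For each $N$, it has a circuit of size polynomial in $N$ that maps $(H,y)$ to estimates $\hat x_1,\dots,\hat x_L$ such that
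$$F_l(\hat x_l)\le\inf F_l+1<\infty\qquad\text{for every $y$ and $l$.}\tag{3}$$
Here $F_l$ is (2) with the penalty $\psi_l$.

The number $L=L(N)$ is polynomial in $N$. The list may, for example, run over a grid of regularization parameters.

The definition covers convex objectives that are constructed from $H$ in polynomial time and minimized by the ellipsoid method [28] or any other polynomial-time solver. It imposes no separability, symmetry, smoothness, or bound on the number of interacting variables. It does not even require convexity, but only its consequence (3).

Circuits are Boolean. Real numbers are read to polynomially many bits, and (3) is needed only for $\|y\|\le2^N$. Our reductions use only arithmetic and Gaussian sampling, and we suppress their exponentially small rounding errors.

## 4 Masking

This section shows that an accurate tractable method certifies that noise is uncorrelated with signal differences, including differences it does not know.

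**Lemma 2.** *If $\hat x$ and $\hat x'$ satisfy (3) for the same penalty and for data $y$ and $y'$, then*
$$\langle y'-y,\;H(\hat x'-\hat x)\rangle\ge-2.$$

*Proof.* Compare $\hat x$ with $\hat x'$ in the objective for $y$, and $\hat x'$ with $\hat x$ in the objective for $y'$. Add the two inequalities. The penalties and the quadratic terms cancel. ∎

Fix $H$, a tractable method and a radius $\rho$. The noise vectors for which penalty $l$ succeeds on $x$ form the set
$$E_l(x)=\{w:\ \|H(\hat x_l(Hx+w)-x)\|\le\rho\}.$$

**Definition 2.** Let $J$ be a set of $M$ rows of $H$, and let $g\in\mathbb R^J$. For a standard Gaussian noise vector $\xi$, let $\xi^g$ equal $\frac12g+\frac{\sqrt3}2\xi$ on $J$ and $\xi$ elsewhere. For a measurable set $E$, define
$$q(E,g)=\mathbb P(\xi^g\in E),\qquad \mathbb P(E)=\mathbb P(\xi\in E).$$

We extend vectors in $\mathbb R^J$ by zero. Given $H$, $x$ and $g$, both $\mathbb P(E_l(x))$ and $q(E_l(x),g)$ can be estimated by running the method on simulated data.

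The next lemma says that $q$ is rarely small when $g$ is Gaussian.

**Lemma 3.** *If $\mathbb P(E)\ge p$ and $g$ is standard Gaussian, then $q(E,g)\le\eta$ with probability at most $\eta/p^2$.*

On the other hand, $q$ must be small when $g$ points toward another signal that the same penalty recovers.

**Lemma 4.** *Let $\Delta=H(x'-x)$, let $0<\eta<1$, and set $t=\sqrt{2\log(8/\eta)}$. Suppose that $t\le\sqrt M$, $\|g\|\le2\sqrt M$, and*
$$q(E_l(x),g)\ge\eta,\qquad \mathbb P(E_l(x'))\ge\eta .$$
*Then*
$$\langle g,\Delta\rangle\le2\|\Delta\|^2+(6t+4\rho)\|\Delta\|+16\rho\sqrt M+4.\tag{4}$$

*Proof.* Let $U$ be the set of $\xi$ such that
$$\xi^g\in E_l(x),\qquad\|\xi_J\|\le2\sqrt M,\qquad\langle\xi_J,\Delta\rangle\le t\|\Delta\|.$$
Each of the last two conditions fails with probability at most $e^{-t^2/2}=\eta/8$. Hence $U$ and $E_l(x')$ both have probability greater than $e^{-t^2/2}$. By the Gaussian isoperimetric inequality, the $t$-neighborhood of each has probability greater than $1/2$. So there are $\xi\in U$ and $\xi'\in E_l(x')$ with $\|\xi-\xi'\|\le2t$.

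Put $y=Hx+\xi^g$ and $y'=Hx'+\xi'$. Then
$$y'-y=\Delta-\tfrac12g+\bigl(1-\tfrac{\sqrt3}2\bigr)\xi_J+(\xi'-\xi).$$
It follows that
$$\|y'-y\|\le\|\Delta\|+4\sqrt M,\qquad
\langle y'-y,\Delta\rangle\le\|\Delta\|^2-\tfrac12\langle g,\Delta\rangle+3t\|\Delta\|.$$
Penalty $l$ succeeds at both $y$ and $y'$, so $H(\hat x'-\hat x)$ is within $2\rho$ of $\Delta$. Lemma 2 gives
$$-2\le\|\Delta\|^2-\tfrac12\langle g,\Delta\rangle+3t\|\Delta\|+2\rho(\|\Delta\|+4\sqrt M),$$
which is (4). ∎

Estimating $q(E_l(x),g)$ does not require knowledge of $x'$. An accurate tractable method can therefore tell a Gaussian vector from one that violates (4). The next two sections construct problems in which this should be impossible.

## 5 Sparse Reconstruction

### 5.1 A planted sparse vector

Fix $0<\varepsilon<1$. For an integer $k$, let $M=\lceil k^{2-\varepsilon}\rceil$, and consider two laws for a matrix $Z\in\mathbb R^{M\times k^2}$.

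- *Null:* the entries of $Z$ are independent standard Gaussians.
- *Planted:* a vector $v\in\{0,\pm1\}^{k^2}$ with exactly $k$ non-zero entries is drawn uniformly. The rows of $Z$ are then independent with law $\mathcal N\bigl(0,\,I-\frac{k-1}{k^2}vv^{\mathsf T}\bigr)$.

In the planted case, each entry of $Zv$ has variance $1$ instead of $k$.

**Assumption 1.** For every $0<\varepsilon<1$, no family of randomized circuits of size polynomial in $k$ distinguishes these laws with both error probabilities tending to zero.

This is the hardness of negative-spike sparse principal component analysis below $k^2$ samples. It is unproved. Hypotheses of this form are used, and supported by low-degree lower bounds, in [16, 17, 19].

From a planted $Z$ we form a *block* $(A,s,g)$. Choose $j$ uniformly in the support of $v$. Let $g$ be column $j$ of $Z$, and let $A$ be $Z$ with that column set to zero. Let $s$ be $-v_jv$ with entry $j$ set to zero.

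**Lemma 5.** *With probability $1-e^{-\Omega(M)}$,*
$$\|A\|\le3k,\quad\|g\|\le2\sqrt M,\quad\|As\|\le2\sqrt M,\quad\langle g,As\rangle\ge M/2,\tag{5}$$
*and $\|Au\|\ge\frac12\sqrt M\,\|u\|$ for all $u\perp s$ supported within the support of $s$.*

We call a block with these properties *regular*.

### 5.2 The amplitude barrier

**Theorem 1.** *Suppose Assumption 1 holds. Let $0<a\le1/2$, $0<\varepsilon<1/3$ and $c>0$, and set*
$$\gamma=N^{-a},\qquad\beta=\gamma^{-1+\varepsilon}.$$
*For every tractable method there are infinitely many $N$ for which some $H\in\mathcal H(N,\gamma)$ and some $x\in\{0,\pm\beta\}^N$ satisfy*
$$\mathbb P\Bigl(\min_l\|H(\hat x_l-x)\|^2\le\gamma^{-1+3\varepsilon}\|x\|_0\Bigr)\le N^{-c},\tag{6}$$
*although*
$$1\le\|x\|_0\le1/\gamma,\qquad\mathbb E\|x^{\rm or}-x\|^2\le\gamma^{-\varepsilon}\|x\|_0.\tag{7}$$

On these problems, thresholding and refitting returns $x^{\rm or}$ with high probability. Since $\|H\|\le1$, the bound (6) also holds with $\|\hat x_l-x\|^2$ in place of $\|H(\hat x_l-x)\|^2$. Thus a tractable method loses a factor $\gamma^{-1+O(\varepsilon)}$ in squared error, in the data domain and in the signal domain.

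Both exponents are sharp as $\varepsilon\to0$. Proposition 1(b) matches the amplitude, and Proposition 1(a) matches the error in (6). The minimum over $l$ covers every rule for selecting a penalty from the list, even one that knows $x$.

*Proof.* Suppose the conclusion fails for all large $N$. We construct a detector that contradicts Assumption 1.

**The instances.** Given a large $k$, set
$$N=\lceil k^{(1+\varepsilon)/a}\rceil,\qquad m=\lfloor N/k^2\rfloor,\qquad r=\lceil\log^2N\rceil .$$
Then $\frac12k^{-1-\varepsilon}\le\gamma\le k^{-1-\varepsilon}$ and $r/m\to0$. For blocks $(A_b,s_b,g_b)$, $b=1,\dots,m$, define
$$B_b=\begin{bmatrix}\sqrt\gamma\,I\\ A_b/(4k)\end{bmatrix},\qquad H=\operatorname{diag}(B_1,\dots,B_m,I).$$
The last identity brings the number of columns to $N$, and we append zero rows to reach $2N$ rows. For an $r$-element set $T\subset\{1,\dots,m\}$, let $x_T$ equal $\beta s_b$ in each block $b\in T$ and zero elsewhere.

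Suppose all blocks are regular. Then $\gamma I\preccurlyeq B_b^{\mathsf T}B_b\preccurlyeq(\gamma+9/16)I$, so $H\in\mathcal H(N,\gamma)$. Also $\|x_T\|_0=r(k-1)\le1/\gamma$.

Consider the Gram matrix of the columns of $B_b$ on the support of $s_b$. By Lemma 5, $k-2$ of its eigenvalues are at least $k^{-\varepsilon}/64$. The remaining one is at least $\gamma$. The trace of its inverse is therefore at most $66k^{1+\varepsilon}$, which is less than $\gamma^{-\varepsilon}(k-1)$ for large $k$. Hence $x_T$ satisfies (7).

Take $\rho^2=\gamma^{-1+3\varepsilon}r(k-1)$. By supposition, (6) fails for each $x_T$. So each $T$ can be given a *color* $l$ such that
$$\mathbb P(E_l(x_T))\ge p:=N^{-c}/L .$$
Set $\eta=p^2/(k^2LN)$. Note that $1/\eta$ is polynomial in $k$.

**Two sets of one color conflict.** Let $T$ and $T'$ have color $l$, and let $b\in T'\setminus T$. Let $J$ be the rows of $H$ occupied by $A_b$. We claim that
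$$q(E_l(x_T),g_b)<\eta.\tag{8}$$

Put $R=\beta k^{-\varepsilon/2}$ and $\Delta=H(x_{T'}-x_T)$. By (5), each block has $\|B_is_i\|^2\le\gamma k+M/(4k^2)\le2k^{-\varepsilon}$. Consequently
$$\|\Delta\|^2\le4rR^2,\qquad\langle g_b,\Delta\rangle\ge\frac{\beta M}{8k}\ge\frac{R\sqrt M}8 .\tag{9}$$
We also have $R^2\ge\gamma^{-1+2\varepsilon}k\ge1$, and
$$\frac{\rho^2}{R^2}\le r\gamma^{\varepsilon}\to0,\qquad\frac{rR}{\sqrt M}\le\frac{r\beta}{k}\le2rk^{-\varepsilon^2}\to0,\qquad t=O(\sqrt{\log N}).$$
Every term on the right of (4) is thus $o(R\sqrt M)$. In view of (9), Lemma 4 forces (8).

**The detector.** On input $Z$, draw $T$ uniformly, and then draw $b\notin T$ uniformly. Sample independent planted blocks for all positions other than $b$. The signal $x_T$ is then known.

For each column index $j$, let $g$ be column $j$ of $Z$. Form $H$ with $A_b$ equal to $Z$ with that column set to zero. For each $l$, estimate $\mathbb P(E_l(x_T))$ and $q(E_l(x_T),g)$ by simulation. Polynomially many runs make all the estimates accurate to within $\eta$, except with probability $e^{-N}$.

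Answer "planted" if, for some pair $(j,l)$, the first estimate is at least $p-\eta$ and the second is at most $2\eta$. The detector has size polynomial in $k$.

**The null case.** For fixed $j$, the vector $g$ is standard Gaussian and independent of $(H,x_T)$. If the estimates are accurate, an alarm at $(j,l)$ requires $\mathbb P(E_l(x_T))\ge p/2$ and $q(E_l(x_T),g)\le3\eta$. By Lemma 3 this has probability at most $12\eta/p^2$. Summing over the $k^2L$ pairs gives $12/N\to0$.

**The planted case.** Consider an index $j$ chosen uniformly from the hidden support. For this $j$, the $m$ blocks are independent, identically distributed, and independent of $(T,b)$. They are all regular with probability tending to one. Condition on them, and fix a coloring.

Call a color class *small* if it has fewer than $\binom mr/(LN)$ members. The probability that $T$ lies in a small class is at most $1/N$. If its class is not small, let $u$ be the size of the union of the sets in that class. Then
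$$(u/m)^r\ge\binom ur\Big/\binom mr\ge\frac1{LN}.$$
Since $r\ge\log^2N$, this gives $u/m\ge1-O(1/\log N)$.

So $b$ belongs to the union, except with probability $(m-u)/(m-r)\to0$. In that event, some $T'$ of the same color as $T$ contains $b$. By (8), the detector answers "planted".

Both error probabilities tend to zero, which contradicts Assumption 1. ∎

## 6 Deconvolution of Binary Spike Trains

In Theorem 1 the difficulty is hidden in $H$. One might hope to remove it by spending a long time designing a penalty for one fixed system. We now show that this can fail too, using only the basic assumption of cryptography.

Let $x\in\{0,\beta\}^N$, and let $H$ be convolution followed by down-sampling by a fixed integer $D$ that divides $N$:
$$[Hx]_n=\sum_{j\ge0}h_j\,x_{Dn-j},\quad 1\le n\le N/D,\qquad\text{where } h_j=2^j\text{ for }0\le j<D.\tag{10}$$
The later taps are arbitrary. Binary signals were an early application of convexity-preserving penalties [3], and binary super-resolution is studied in [29].

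The *decision feedback* decoder processes $n=1,2,\dots$ in turn. It subtracts from $y_n$ the contribution of the samples already decided, and rounds the result to $\beta\{0,\dots,2^D-1\}$. The $D$ binary digits are the next samples. It returns $x$ whenever $\|y-Hx\|_\infty<\beta/2$.

**Proposition 3.** *Let $H$ have the form (10). Each method below recovers any given $x\in\{0,\beta\}^N$ exactly, with probability at least $1-2/N$:*

*(a) decision feedback, if $\beta>2\tau$;*

*(b) minimization of (2) with a suitable convexity-preserving penalty, if $\beta>2\tau$;*

*(c) a tractable method with one convexity-preserving penalty, if $\beta>8\sqrt N$.*

**Assumption 2.** There is a polynomial-time computable function that polynomial-size circuits can invert, on a random input, only with negligible probability.

By [24], Assumption 2 yields a pseudorandom generator from $\kappa$ bits to $\kappa+1$ bits. Iterate it, keeping $\kappa$ bits as the state and emitting one bit each time. Any polynomial number of the emitted bits is then indistinguishable from uniform bits by polynomial-size circuits [25, Sec. 3.3]. The next lemma runs this generator inside a filter.

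**Lemma 6.** *Under Assumption 2 there are constants $D$ and $C$ with the following property. Let $0<\varepsilon<1/2$, let $N$ be a large multiple of $D$, and let $0<\delta\le1$. There exist:*

- *a filter (10) of length at most $N^\varepsilon$, with at most $C$ non-zero taps, each of magnitude at most $C$;*
- *a set $J$ of $M\ge N^{1-\varepsilon/4}$ rows;*
- *for each seed $s\in\{0,1\}^\kappa$, where $\kappa=N^{\Theta(1)}$, a signal $z_s\in\{0,1\}^N$ and signs $b_s\in\{\pm1\}^J$,*

*such that*
$$(Hz_s)_J=\delta\,b_s,\qquad\|(Hz_s)_{J^c}\|^2\le CN^{\varepsilon/4}.$$
*For a uniform seed, polynomial-size circuits distinguish $b_s$ from uniform signs only with negligible advantage.*

**Theorem 2.** *Suppose Assumption 2 holds, and let $D$ and $C$ be as in Lemma 6. Let $0<\varepsilon<1/2$ and $1\le\beta=\beta(N)\le N^{1/2-\varepsilon}$. There are filters (10), one for each large multiple $N$ of $D$, of length at most $N^\varepsilon$ and with at most $C$ non-zero taps bounded by $C$, with the following property. For every tractable method, every $c>0$ and all large $N$, some $x\in\{0,\beta\}^N$ satisfies*
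$$\mathbb P\Bigl(\min_l\|H(\hat x_l-x)\|^2\le N^{1-2\varepsilon}\Bigr)\le N^{-c}.\tag{11}$$

The filters are fixed before the method. The penalties and the circuit may therefore be tailored to them at unlimited cost.

Unregularized least squares has $\mathbb E\|H(\hat x-x)\|^2=N/D$. So a tractable method improves on it by at most a factor $N^{2\varepsilon}$ in the worst case. Decision feedback, by contrast, is exact once $\beta>2\tau$, and it uses $O(N)$ operations. By Proposition 3(c), the amplitude exponent $1/2$ is sharp.

*Proof.* Apply Lemma 6 with $\delta=N^{-\varepsilon/2}/\beta$. Put $x_s=\beta z_s$ and $\rho=N^{1/2-\varepsilon}$. Suppose that, for infinitely many $N$, (11) fails for every $x_s$.

Each seed then has a color $l$ with $\mathbb P(E_l(x_s))\ge p:=N^{-c}/L$. Fix a color $l$ shared by at least a fraction $1/L$ of the seeds, and fix a seed $s_0$ of that color. Set $\eta=p^2/(12L)$.

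We construct a test for $b\in\{\pm1\}^J$. Draw independent standard Gaussians $\zeta_n$, and set $g_n=b_n|\zeta_n|$. Estimate $q(E_l(x_{s_0}),g)$ to within $\eta$, with failure probability $e^{-N}$. Accept if the estimate exceeds $2\eta$ and
$$\|g\|\le2\sqrt M,\qquad\|g\|_1\ge\tfrac34M,\qquad\langle g,b_{s_0}\rangle\le\tfrac14M.\tag{12}$$
This is a randomized circuit of polynomial size.

If $b$ is uniform, then $g$ is standard Gaussian. Since $\mathbb E|\zeta_n|>3/4$, the conditions (12) fail with probability $e^{-\Omega(M)}$. By Lemma 3, the test rejects with probability at most
$$3\eta/p^2+e^{-\Omega(M)}\le\frac1{3L}.$$

Now let $b=b_s$ for a seed $s$ of color $l$. Suppose the test accepts and its estimate is accurate. Then Lemma 4 applies to $\Delta=H(x_s-x_{s_0})$. By Lemma 6,
$$\|\Delta\|^2\le4C\beta^2N^{\varepsilon/4}+4MN^{-\varepsilon}=O(N^{1-\varepsilon}).$$
So the right side of (4) is $O(N^{1-\varepsilon})$. But (12) gives
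$$\langle g,\Delta\rangle=N^{-\varepsilon/2}\bigl(\|g\|_1-\langle g,b_{s_0}\rangle\bigr)\ge\tfrac12N^{1-3\varepsilon/4},$$
which is a contradiction for large $N$.

Hence, for a uniform seed, the test rejects $b_s$ with probability at least $(1-e^{-N})/L$. Its advantage is at least $1/(2L)$, which is not negligible. This contradicts Lemma 6. ∎

## 7 Limitations of the Results

Both theorems are conditional. Some assumption is unavoidable in Theorem 1: if $\mathrm P=\mathrm{NP}$, the objective of Proposition 2 can be minimized in polynomial time.

Both theorems concern the worst case. They do not deny the gains reported in [1, 4] for particular systems. The matrices in Theorem 1 are not convolutions, and Theorem 2 uses down-sampling and binary amplitudes. We do not know whether Theorem 1 holds for ordinary convolution, or what the right exponent is for $\gamma<N^{-1/2}$.

The theorems concern the output of a single problem of the form (2), or the best of polynomially many. They do not cover other data fidelity terms, post-processing, or penalties redesigned from the data, as in the iterative method of [30]. Some such exception is necessary, since thresholding and refitting can itself be written as two convex problems in sequence.

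## 8 Conclusion

Non-separable penalties were introduced to free convex formulations from the minimum eigenvalue of $H^{\mathsf T}H$. With unlimited computation, they lower the amplitude needed for oracle accuracy from $1/\gamma$ to $1/\sqrt\gamma$. Under Assumption 1, and for $\gamma=N^{-a}$ with $0<a\le1/2$, tractable penalties cannot improve the worst-case exponent at all. Under Assumption 2, the corresponding loss in down-sampled binary deconvolution is $N^{1/2-o(1)}$ in amplitude.

The cause is the same in both cases. An estimator need only find the signal in typical noise. A global solver for (2) must also rule out every competing signal, and that can be much harder.

## Appendix A. Proofs

### A.1 Proof of Proposition 1

Any $N$ centered Gaussian variables all lie within $\tau$ standard deviations of zero with probability at least $1-2/N$. Let $S$ be the support of $x$.

(a) Suppose $\|H^{\mathsf T}w\|_\infty\le\tau$, and let $e=\hat x-x$. From $F(\hat x)\le F(x)$ we obtain
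$$\tfrac12\|He\|^2\le\tau\|e\|_1+2\tau(\|e_S\|_1-\|e_{S^c}\|_1)\le3\tau\|e_S\|_1\le3\tau\sqrt{|S|/\gamma}\,\|He\|.$$

(b) The function $\psi+\frac\gamma4\|\cdot\|^2$ is convex, so $F$ is strictly convex. For $n\in S$, the error $x^{\rm or}_n-x_n$ has variance at most $1/\gamma$. For $n\notin S$, entry $n$ of $H^{\mathsf T}(y-Hx^{\rm or})=H^{\mathsf T}(I-P_S)w$ has variance at most $1$.

Suppose these $N$ variables are within $\tau$ standard deviations of zero. On $S$ we then have $|x_n^{\rm or}|\ge2\tau/\gamma$, where the penalty is flat. Off $S$ the residual correlations lie in $[-\tau,\tau]$. Hence $0\in\partial F(x^{\rm or})$.

(c) Each entry of $(H^{\mathsf T}H)^{-1}H^{\mathsf T}w$ has variance at most $1/\gamma$. ∎

### A.2 Proof of Lemma 1

The data enter $F$ only through an affine function of $x$, and adding an affine function commutes with taking the convex envelope. This gives the form (2). Since $\min F\le\tilde F\le F$, minimizers of $F$ minimize $\tilde F$.

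Let $\hat x$ be the unique minimizer of $F$, and let $r>0$. By lower semicontinuity and growth, there is $c>0$ with
$$F(x)\ge F(\hat x)+c\,(\|x-\hat x\|-r)_+\qquad\text{for all }x.$$
The right side is convex, so it also bounds $\tilde F$ from below. As $r$ is arbitrary, $\hat x$ is the only minimizer of $\tilde F$. ∎

### A.3 Proof of Proposition 2

By Lemma 1, it suffices to treat $\psi=5\tau^2\|\cdot\|_0$. The argument is the usual one for subset selection; compare [10].

Let $S$ be the support of $x$. For $S'\ne S$, put $U=S\cup S'$, $i=|S\setminus S'|$, $j=|S'\setminus S|$ and $n=i+j$. The projections $P_U-P_{S'}$ and $P_U-P_S$ have rank at most $n$. Each maps $w$ to a vector of norm at most $2\tau\sqrt n$, except with probability $N^{-2n}$. There are at most $N^n$ sets $S'$ for each $n$, so all these bounds hold with probability at least $1-4/N$.

Moreover,
$$\|(P_U-P_{S'})Hx\|=\operatorname{dist}(Hx,\operatorname{range}H_{S'})\ge\beta\sqrt{\gamma i}.$$
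For any $x'$ with support $S'$, it follows that
$$
\begin{aligned}
2F(x')-2F(x^{\rm or})&\ge\|(P_U-P_{S'})y\|^2-\|(P_U-P_S)w\|^2+10\tau^2(j-i)\\
&\ge\tfrac12\gamma\beta^2i-8\tau^2(i+j)+10\tau^2(j-i)\\
&=(\tfrac12\gamma\beta^2-18\tau^2)\,i+2\tau^2j>0 .
\end{aligned}
$$
Any $x'\ne x^{\rm or}$ with support $S$ has a larger residual and no smaller penalty. ∎

### A.4 Proof of Lemma 3

We use Borell's reverse hypercontractive inequality [22, 23]. If $g$ and $g'$ are jointly Gaussian standard vectors with cross-covariance $\frac12I$, and $f_1,f_2\ge0$, then
$$\mathbb E\,f_1(g)f_2(g')\ge\bigl(\mathbb E\sqrt{f_1(g)}\bigr)^2\bigl(\mathbb E\sqrt{f_2(g')}\bigr)^2.$$

Let $f_1$ be the indicator of $B=\{g:q(E,g)\le\eta\}$. Let $f_2(z)=\mathbb P(\xi\in E\mid\xi_J=z)$ and $g'=\frac12g+\frac{\sqrt3}2\xi_J$. The left side is at most $\eta\,\mathbb P(B)$. Since $\sqrt{f_2}\ge f_2$, the right side is at least $\mathbb P(B)^2p^2$. ∎

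### A.5 Proof of Lemma 5

We have $As=g-v_jZv$. In each row, $g$ has variance $1-(k-1)/k^2$, the variable $v_jZv$ has variance $1$, and their covariance is $1/k$. Thus each entry of $As$ has variance at most $2$, and its covariance with the same entry of $g$ is at least $1-2/k$. The rows are independent, so Bernstein's inequality gives the last three bounds in (5).

For an $M\times d$ standard Gaussian matrix, the largest singular value is at most $\sqrt M+\sqrt d+u$. If $d\le M$, the smallest is at least $\sqrt M-\sqrt d-u$. Each bound fails with probability at most $e^{-u^2/2}$ [31].

The row covariance of $Z$ is at most $I$, so the first bound with $u=k$ gives $\|A\|\le3k$. Vectors supported within the support of $s$ and orthogonal to $s$ are also orthogonal to $v$. On this space of dimension $k-2$, the matrix $A$ acts as a standard Gaussian matrix. The second bound with $u=\sqrt M/4$ completes the proof. ∎

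### A.6 Proof of Proposition 3

(a) We have $\|w\|_\infty\le\tau$ with probability at least $1-2/N$.

(b) Consider the finite decision problem with zero-one loss. By the minimax theorem [27, Sec. 2.9], it has a minimax rule that is Bayes for some prior $\pi$. The vectors $Hx$ are distinct, so posterior ties have probability zero. This rule therefore agrees almost surely with the unique minimizer of (2) for $\psi=-\log\pi$, taken to be $+\infty$ off the support of $\pi$. Its worst-case error probability is at most that of decision feedback. Now apply Lemma 1.

(c) Let $\psi$ be $0$ at the vertices of the box $[0,\beta]^N$, equal to $\beta^2/32$ on the rest of the box, and $+\infty$ outside it. For arbitrary $y$, let $u$ minimize $\|y-Hu\|$ over the box. This is a convex quadratic program. No point other than a vertex can improve on $F(u)$.

For a vertex $z$, the projection inequality gives
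$$\|y-Hz\|^2\ge\|y-Hu\|^2+\|Hu-Hz\|^2 .$$
So $F(z)<F(u)$ implies $\|Hu-Hz\|<\beta/4$, and then decision feedback applied to $Hu$ returns $z$. The better of $u$ and the decoder's output is thus a global minimizer, found in polynomial time.

Under (1), we have $\|w\|\le2\sqrt N<\beta/4$ with probability at least $1-e^{-N/2}\ge1-2/N$. Then $F(x)<\beta^2/32$. Any $z$ with $F(z)<\beta^2/32$ is a vertex and equals the output of decision feedback on $y$. So $x$ is the unique minimizer. By Lemma 1, the same conclusions hold for the convex envelope. ∎

### A.7 Proof of Lemma 6

**A recurrence.** Implement the iterated generator on a one-tape oblivious Turing machine, whose head positions and emission times depend only on $\kappa$. This costs a polynomial factor in time [26, Ch. 1]. The machine uses $W=\operatorname{poly}(\kappa)$ cells, and we keep the first and last cells blank and unvisited. It emits a bit every $\operatorname{poly}(\kappa)$ steps, by entering one of two special states for one step.

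Describe each cell by a symbol recording its content and, if the head is present, the machine state. Concatenate the successive configurations into a sequence $u_1,u_2,\dots$. There is a fixed rule $f$ such that
$$u_n=f(u_{n-W-1},u_{n-W},u_{n-W+1}),\qquad n\ge W+2.\tag{13}$$
Let $o^+(u)$ and $o^-(u)$ indicate the two emitting states.

Encode symbols in binary. Fix a circuit of $Q$ two-input AND gates, with negation allowed on inputs, that computes the code of $u_n$ and the bits $o^\pm(u_n)$ from the three codes in (13). Number the gates in order of evaluation. The constant $Q$ depends only on the machine, and we may assume $W\ge Q+3$.

**The signal.** Put $D=2Q+1$ and write $z_{n,j}=z_{Dn-j}$ for $0\le j<D$. Set $z_{n,0}=1$. For $1\le i\le Q$, let $\alpha_{n,i}$ and $\alpha'_{n,i}$ be the inputs of gate $i$, after any negation, in the evaluation that produces $u_{n-i}$. Set
$$z_{n,2i-1}=\alpha_{n,i}\oplus\alpha'_{n,i},\qquad z_{n,2i}=\alpha_{n,i}\,\alpha'_{n,i}.$$
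If $n-i<W+2$, set both bits to zero. Since $(\alpha\oplus\alpha')+2\alpha\alpha'=\alpha+\alpha'$, we have for $n\ge3W$
$$\sum_{j=0}^{D-1}2^jz_{n,j}=z_{n-1,0}+\sum_{i=1}^Q2^{2i-1}(\alpha_{n,i}+\alpha'_{n,i}).\tag{14}$$

**The filter.** Up to negation, each input of gate $i$ is a stored gate output $z_{n-\ell,2i'}$. There are two cases.

- It comes from the same evaluation. Then $i'<i$ and $\ell=i-i'$.
- It is a code bit of an earlier symbol. Then $\ell=W+i-i'+e$ for some $e\in\{-1,0,1\}$.

In both cases $1\le\ell\le W+Q$, and $\ell$ does not depend on $n$. A negated bit equals $z_{n-1,0}$ minus that bit.

So the right side of (14) is a fixed integer combination of boundedly many earlier bits. Moving it to the left defines a filter of the form (10) whose output on $z$ vanishes for $n\ge3W$.

Now add taps $+\delta$ and $-\delta$ that read the bits $o^+(u_{n-Q-1})$ and $o^-(u_{n-Q-1})$. These are stored at lags between $1$ and $Q$. The resulting filter has length $O(W)$ and boundedly many bounded taps, and
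$$[Hz]_n=\delta\,\bigl(o^+(u_{n-Q-1})-o^-(u_{n-Q-1})\bigr)\quad(n\ge3W),\qquad[Hz]_n=O(1)\quad(n<3W).$$

Let $J$ be the set of $n\in[3W,N/D]$ at which this output is non-zero. It does not depend on the seed, and $|J|\ge N/\operatorname{poly}(\kappa)$. The signs on $J$ are consecutive bits of the generator.

Finally, take $\kappa=\lceil N^\theta\rceil$ with $\theta>0$ so small that $W\le N^{\varepsilon/4}$ and $|J|\ge N^{1-\varepsilon/4}$. Then $N$ is polynomial in $\kappa$, so the signs are pseudorandom. ∎

## References

[1] I. Selesnick and İ. Bayram. Enhanced sparsity by non-separable regularization. *IEEE Trans. Signal Process.*, 2016. arXiv:1511.00721.

[2] A. Blake and A. Zisserman. *Visual Reconstruction*. MIT Press, 1987.

[3] M. Nikolova. Estimation of binary images by minimizing convex criteria. *ICIP*, 1998.

[4] I. Selesnick. Sparse regularization via convex analysis. *IEEE Trans. Signal Process.*, 2017.

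[5] J. Abe, M. Yamagishi and I. Yamada. Linearly involved generalized Moreau enhanced models and their proximal splitting algorithm under overall convexity condition. *Inverse Problems*, 2020.

[6] Y. Zhang and I. Yamada. Piecewise linearity of min-norm solution map of a nonconvexly regularized convex sparse model. arXiv:2311.18438.

[7] M. Carlsson. On convex envelopes and regularization of non-convex functionals without moving global minima. *J. Optim. Theory Appl.*, 2019.

[8] R. Gribonval and P. Machart. Reconciling "priors" & "priors" without prejudice? *NIPS*, 2013.

[9] C.-H. Zhang. Nearly unbiased variable selection under minimax concave penalty. *Ann. Statist.*, 2010.

[10] C.-H. Zhang and T. Zhang. A general theory of concave regularization for high-dimensional sparse estimation problems. *Statist. Sci.*, 2012.

[11] P. Bickel, Y. Ritov and A. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.*, 2009.

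[12] P. Bellec. The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

[13] M. Celentano and A. Montanari. Fundamental barriers to high-dimensional regression with convex penalties. *Ann. Statist.*, 2022.

[14] Y. Zhang, M. Wainwright and M. Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *COLT*, 2014.

[15] Y. Zhang, M. Wainwright and M. Jordan. Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electron. J. Stat.*, 2017.

[16] R.-D. Buhai, J. Ding and S. Tiegel. Computational-statistical gaps for improper learning in sparse linear regression. *COLT*, 2024.

[17] J. Kelner, F. Koehler, R. Meka and D. Rohatgi. Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. *COLT*, 2024.

[18] A. Bandeira, D. Kunisky and A. Wein. Computational hardness of certifying bounds on constrained PCA problems. *ITCS*, 2020.

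[19] Y. Ding, D. Kunisky, A. Wein and A. Bandeira. The average-case time complexity of certifying the restricted isometry property. *IEEE Trans. Inform. Theory*, 2021.

[20] S. Bubeck, Y. T. Lee, E. Price and I. Razenshteyn. Adversarial examples from computational constraints. *ICML*, 2019.

[21] S. Dobzinski and J. Vondrák. The computational complexity of truthfulness in combinatorial auctions. *EC*, 2012.

[22] C. Borell. Positivity improving operators and hypercontractivity. *Math. Z.*, 1982.

[23] E. Mossel, R. O'Donnell, O. Regev, J. Steif and B. Sudakov. Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami–Beckner inequality. *Israel J. Math.*, 2006.

[24] J. Håstad, R. Impagliazzo, L. Levin and M. Luby. A pseudorandom generator from any one-way function. *SIAM J. Comput.*, 1999.

[25] O. Goldreich. *Foundations of Cryptography: Basic Tools*. Cambridge University Press, 2001.

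[26] S. Arora and B. Barak. *Computational Complexity: A Modern Approach*. Cambridge University Press, 2009.

[27] T. Ferguson. *Mathematical Statistics: A Decision Theoretic Approach*. Academic Press, 1967.

[28] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[29] P. Sarangi, R. Hattori, T. Komiyama and P. Pal. Super-resolution with binary priors: theory and algorithms. arXiv:2301.01724.

[30] I. Selesnick and İ. Bayram. Sparse signal estimation by maximally sparse convex optimization. *IEEE Trans. Signal Process.*, 2014.

[31] K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. 1, 2001.
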